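\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\renewcommand{\baselinestretch}{1.15}
\newcommand{\BFI}{{\mathrm{BFI}}}
\newcommand{\com}{{\mathrm{com}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem*{theorem}{Theorem}

\title{\bf A short proof of the asymptotic efficiency of Bayesian Federated Inference for a fixed number of heterogeneous centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medical centers that want to fit a regression model together are often not allowed to merge their data. In Bayesian Federated Inference (BFI) every center shares only its posterior mode and the curvature at that mode. Jonker, Pazira and Coolen showed that the resulting estimator is asymptotically efficient, also if some parameters are center-specific. We give a shorter proof. The BFI estimator and the estimator for the merged data satisfy a linear equation of the same form, and after standardization the matrix of this equation tends to the identity. We assume a fixed number of centers, a smooth and correctly specified model with nonsingular local information, and consistency of the posterior modes. The local sample sizes may tend to infinity at arbitrary relative rates. The argument treats common, center-specific and cluster-specific parameters at once, and it shows that the standardized difference between the two estimators vanishes in probability. Complete proofs are in the appendices.
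\end{abstract}

\section{Introduction}
A regression model that is fitted to the patients of one hospital is often too imprecise to be useful, while the records of several hospitals can rarely be brought together. Bayesian Federated Inference (BFI) \cite{JPC0} works with summaries instead. Every center reports its maximum a posteriori (MAP) estimate and the second derivative of its log posterior density at that point. A central server adds the corresponding quadratic approximations, corrects for the priors, and maximizes the sum. It is natural to ask how much accuracy this costs.

Jonker, Pazira and Coolen \cite{JPC} showed that in large samples it costs nothing. Their main result concerns a fixed number of centers and a correctly specified regular model. It states that the BFI estimator is asymptotically Gaussian with the inverse Fisher information of the merged data as covariance matrix, like the MAP and maximum likelihood estimators for the merged data. This is what we mean by asymptotic efficiency. Their proof treats the homogeneous model, the shared parameters of the heterogeneous model, and the center-specific parameters one after the other. Each covariance matrix is then matched with a block of the inverse information matrix. For clustered centers they expect the same result, but give no derivation.

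Results of this type have a longer history in meta-analysis. Lin and Zeng \cite{LinZeng} proved that summary statistics suffice for efficient estimation of a common parameter if the nuisance parameters are study-specific; see also Slud et al.\ \cite{Slud}. Liu, Liu and Xie \cite{LLX} let the parameter of every study be a known function of one global parameter. We use the linear version of their formulation. Behind these results lies the theory of minimum chi-square estimation \cite{Ferguson}.

In distributed inference, Lin and Xi \cite{LinXi} linearized the local estimating equations at the local estimators, and proved asymptotic equivalence with the full-data estimator of a common parameter. The idea of comparing the two estimators directly is taken from them. Xiong et al.\ \cite{Xiong} studied Hessian weighting with shared and site-specific parameters, and noted that parameters may also be shared by a subset of the sites. Gu and Chen \cite{GuChen} treated M-estimators under heterogeneity. For a fixed number of sites, the last two papers require every site to hold a non-vanishing fraction of the data. The result in \cite{JPC} for the shared parameters has no such restriction.

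Our contribution is a shorter route to the whole result. One exact Taylor formula is used twice. At the true parameter it gives the asymptotic normality of the local estimators. At the estimator for the merged data it shows that this estimator solves the BFI equation with slightly different weights. We standardize this equation by the Fisher information at the actual sample sizes, as in Aitken's reduction of weighted to ordinary least squares \cite{Aitken}, and the solution can then be read off. No covariance matrices have to be matched and no cases have to be distinguished. The limit theorems we use are the law of large numbers, the central limit theorem and Slutsky's lemma.

Section \ref{sec:BFI} contains the framework and the theorem. In Section \ref{sec:hetero} the theorem is specialized to several types of heterogeneity, and in Section \ref{sec:perf} the BFI estimator is compared with other one-shot estimators. Section \ref{sec:disc} is a discussion. The theorem is proved in Appendix I and the explicit covariance matrices are derived in Appendix II. Appendix III gives an example in which the conclusion fails for a growing number of centers.

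\section{The Bayesian Federated Inference framework}
\label{sec:BFI}
There are $L$ centers with independent data sets. Center $\ell$ observes $n_\ell$ independent and identically distributed pairs $(X_{\ell i},Y_{\ell i})$, and $n=n_1+\ldots+n_L$. The outcome has conditional density $p(y|x,\phi_\ell)$, with a local parameter $\phi_\ell\in\mathbb{R}^{d_\ell}$. The covariate distributions may differ between the centers.\footnote{Everything below holds verbatim with the density of $X$, or of $(X,Y)$, in place of $p(y|x,\phi_\ell)$. So both the regression parameter $\theta_1$ and the covariate parameter $\theta_2$ of \cite{JPC} are covered.} The local parameters are determined by a global parameter $\theta\in\mathbb{R}^d$ through known matrices: $\phi_\ell=P_\ell\theta$. We stack these relations as $\phi=P\theta$ and assume that $P$ has full column rank. The true values are $\theta_0$ and $\phi_0=P\theta_0$.

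The priors are zero-mean Gaussian, with fixed inverse covariance matrices $\Lambda_\ell$ in center $\ell$ and $\Lambda$ for the merged data. Up to a constant, the sum of the local log posterior densities is
\begin{align*}
\Omega(\phi)=\sum_{\ell=1}^L\Big\{\sum_{i=1}^{n_\ell}\log p(Y_{\ell i}|X_{\ell i},\phi_\ell)-\tfrac12\phi_\ell^t\Lambda_\ell\phi_\ell\Big\}.
\end{align*}
Its maximizer $\wh\phi=(\wh\phi_1,\ldots,\wh\phi_L)$ consists of the local MAP estimators. The matrix $\wh A=-\nabla^2\Omega(\wh\phi)$ is block diagonal, with the local curvature matrices $\wh A_\ell$ as blocks. Again up to a constant, the log posterior density for the merged data is
\begin{align}
\Omega(P\theta)-\tfrac12\theta^t\Delta\theta,\qquad\quad \Delta=\Lambda-\sum_{\ell=1}^LP_\ell^t\Lambda_\ell P_\ell.
\label{eq:merged}
\end{align}
We write $\wh\theta_\com$ for its maximizer. With $\Lambda=0$ this is the maximum likelihood estimator.

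The BFI estimator maximizes (\ref{eq:merged}) after $\Omega$ has been replaced by its quadratic Taylor polynomial at $\wh\phi$. That is, it maximizes
\begin{align}
-\tfrac12(P\theta-\wh\phi)^t\wh A\,(P\theta-\wh\phi)-\tfrac12\theta^t\Delta\theta.
\label{eq:surrogate}
\end{align}
Hence
\begin{align}
\wh\theta_\BFI=\wh A_\BFI^{-1}P^t\wh A\,\wh\phi,\qquad\quad \wh A_\BFI=P^t\wh AP+\Delta,
\label{eq:BFI}
\end{align}
provided that $\wh A_\BFI$ is positive definite. We will see that this has probability tending to one; otherwise the estimator may be defined arbitrarily. The three criteria in \cite[Appendix II]{JPC} are (\ref{eq:surrogate}) for three choices of $P$, so the estimators derived there are the components of (\ref{eq:BFI}).

For every center we make the usual regularity assumptions.
\begin{enumerate}
\item[(A1)] The map $\phi_\ell\mapsto\log p(y|x,\phi_\ell)$ is twice continuously differentiable on an open ball around $\phi_{0,\ell}$. On this ball its second derivative is bounded in norm by an integrable function of $(x,y)$.
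\item[(A2)] At $\phi_{0,\ell}$ the score has mean zero and a positive definite covariance matrix $I_\ell$, and the second derivative has mean $-I_\ell$.
\item[(A3)] The local MAP estimator $\wh\phi_\ell$ is consistent.
\end{enumerate}
The Fisher information matrices of all the data, for $\phi$ and for $\theta$, are
\begin{align*}
F=\mathrm{diag}(n_1I_1,\ldots,n_LI_L),\qquad\quad H=P^tFP=\sum_{\ell=1}^Ln_\ell P_\ell^tI_\ell P_\ell.
\end{align*}
Square roots of matrices are taken symmetric, $\Id$ is an identity matrix, and $\leadsto$ denotes convergence in distribution.

\begin{theorem}
Suppose that (A1)--(A3) hold, $L$ is fixed and $\min_\ell n_\ell\to\infty$.
\begin{enumerate}
\item[(i)] The BFI estimator is asymptotically efficient, and $\wh A_\BFI$ estimates the information:
\begin{align*}
H^{1/2}(\wh\theta_\BFI-\theta_0)\leadsto\N(0,\Id),\qquad\quad H^{-1/2}\wh A_\BFI H^{-1/2}=\Id+o_p(1).
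\end{align*}
\item[(ii)] Let $\wh\theta_\com$ be the MAP estimator or the maximum likelihood estimator for the merged data. If it is consistent, then
\begin{align*}
H^{1/2}(\wh\theta_\BFI-\wh\theta_\com)=o_p(1),
\end{align*}
and therefore also $H^{1/2}(\wh\theta_\com-\theta_0)\leadsto\N(0,\Id)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix I. It follows from (i) that the credible interval $\wh\theta_{\BFI,k}\pm\xi_\alpha(\wh A_\BFI^{-1})_{kk}^{1/2}$ for the $k^{th}$ coordinate has asymptotic coverage $1-2\alpha$, where $\xi_\alpha$ is the standard Gaussian quantile of order $1-\alpha$ (Appendix II.A).

In \cite{JPC} the regularity conditions are left implicit. The limit distribution of $\wh\theta_\com$ is quoted from the literature, and so are the local limits
\begin{align}
\sqrt{n_\ell}\,(\wh\phi_\ell-\phi_{0,\ell})\leadsto\N(0,I_\ell^{-1}),\qquad\quad n_\ell^{-1}\wh A_\ell=I_\ell+o_p(1).
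\label{eq:local}
\end{align}
Here these facts are proved. No generality is lost by this. The proof of (i) uses (A1)--(A3) only to obtain (\ref{eq:local}), so (i) and its consequences hold under any conditions that give (\ref{eq:local}).

\section{Heterogeneity across centers}
\label{sec:hetero}
The type of heterogeneity enters only through $P$. To obtain limits on the scale $\sqrt n$, we assume in this section and the next, in addition to the conditions of the theorem, that $n_\ell/n\to w_\ell\in[0,1]$. For every $P$ we then have
\begin{align}
n^{-1}\wh A_\BFI=J+o_p(1),\qquad\quad J=\sum_{\ell=1}^Lw_\ell P_\ell^tI_\ell P_\ell.
\label{eq:J}
\end{align}
The limit distributions below hold for $\wh\theta_\com$ as well, if it is consistent. Together, (\ref{eq:J})--(\ref{eq:b}) form the main result of \cite{JPC}. They are derived from the theorem in Appendices II.A and II.B.

\subsection{Common parameters}
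If all parameters are shared, then $P_\ell=\Id$ and
\begin{align}
\sqrt n\,(\wh\theta_\BFI-\theta_0)\leadsto\N\Big(0,\Big(\sum_{\ell=1}^Lw_\ell I_\ell\Big)^{-1}\Big).
\label{eq:homo}
\end{align}
This covers homogeneous populations, for which the $I_\ell$ coincide, and populations that differ only in their covariate distributions.

\subsection{Heterogeneity due to center-specific parameters}
Suppose that an intercept, a covariate effect or a nuisance parameter varies between the centers. Then $\theta=(\theta_a,\theta_{b,1},\ldots,\theta_{b,L})$ and $P_\ell\theta=(\theta_a,\theta_{b,\ell})$. Let $I_{a,\ell}$, $I_{ab,\ell}$ and $I_{b,\ell}$ be the corresponding blocks of $I_\ell$, and put
\begin{align*}
M_\ell=I_{b,\ell}^{-1}I_{ab,\ell}^t,\qquad\Gamma_\ell=I_{a,\ell}-I_{ab,\ell}M_\ell,\qquad\Gamma=\sum_{\ell=1}^Lw_\ell\Gamma_\ell.
\end{align*}
Then
\begin{align}
\sqrt n\,(\wh\theta_\BFI-\theta_0)_a&\leadsto\N\big(0,\Gamma^{-1}\big),\label{eq:a}\\
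\sqrt n\,(\wh\theta_\BFI-\theta_0)_{b,\ell}&\leadsto\N\big(0,(w_\ell I_{b,\ell})^{-1}+M_\ell\Gamma^{-1}M_\ell^t\big)\qquad\mbox{if }w_\ell>0.\label{eq:b}
\end{align}
In (\ref{eq:a}) some of the weights may be zero, and in (\ref{eq:b}) the weights of other centers may be zero.

\subsection{Heterogeneity due to clustering}
\label{subsec:cluster}
Suppose that the centers form $K$ non-empty clusters and that center $\ell$ lies in cluster $z_\ell$. Then $\theta=(\theta_a,\theta_{b,1},\ldots,\theta_{b,K})$ and $P_\ell\theta=(\theta_a,\theta_{b,z_\ell})$. This $P$ has full column rank, so the theorem gives the efficiency that was expected in \cite{JPC}. If every cluster has a positive weight $\bar w_k=\sum_{\ell:z_\ell=k}w_\ell$, then (\ref{eq:a}) and (\ref{eq:b}) hold with clusters in the role of centers, with weights $\bar w_k$ and information matrices $\bar I_k=\bar w_k^{-1}\sum_{\ell:z_\ell=k}w_\ell I_\ell$.

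\section{Performance relative to other one-shot estimators}
\label{sec:perf}
In \cite{JPC} the BFI estimator is compared with the MAP estimator of a single center, and with the weighted average (WAV) of the local MAP estimators with weights $n_\ell/n$. These comparisons also follow from the proof (Appendix II.C). On the scale $\sqrt n$, the WAV estimator of $\theta_a$ and, if $w_\ell>0$, the estimators of $\theta_a$ and $\theta_{b,\ell}$ from center $\ell$ have zero-mean Gaussian limits. The covariance matrices are, in this order,
\begin{align}
\sum_{\ell=1}^Lw_\ell\Gamma_\ell^{-1},\qquad\quad(w_\ell\Gamma_\ell)^{-1},\qquad\quad w_\ell^{-1}\big(I_{b,\ell}^{-1}+M_\ell\Gamma_\ell^{-1}M_\ell^t\big),
\label{eq:others}
\end{align}
where $\Gamma_\ell=I_\ell$ if all parameters are shared. Each is at least as large as its BFI counterpart in the positive semidefinite order. The WAV estimator is efficient if the $\Gamma_\ell$ coincide. For $\theta_{b,\ell}$ the gain of BFI over the local estimator is nonzero exactly if $w_\ell<1$ and $I_{ab,\ell}\neq0$.

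\section{Discussion}
\label{sec:disc}
The proof rests on equation (\ref{eq:common}) in Appendix I, which holds for both the BFI estimator and the estimator for the merged data. Neither the explicit block expressions of the estimators nor the Bernstein--von Mises theorem are needed. The matrices $\Gamma_\ell$ appear only afterwards, when the blocks of $H^{-1}$ are written out.

The shortest earlier argument that we know of for heterogeneous centers is the one used in meta-analysis \cite{LLX}. It takes the limit distributions of the local estimators as given, passes them through the weighted least squares formula on the scale $\sqrt n$, and simplifies the resulting covariance matrix. A separate analysis of the merged data then shows that the limits agree. This argument needs the matrix $J$ in (\ref{eq:J}) to be invertible. But $J$ is singular as soon as a center with a parameter of its own has weight zero. To obtain (\ref{eq:a}) in that case, the center-specific parameters are eliminated first in \cite{JPC}, after which (\ref{eq:b}) needs a calculation of its own. In our proof the identity $U^tU=\Id$ replaces the covariance calculation, and the merged data need no separate analysis. Since $J$ is never used, vanishing weights need no attention either.

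As in the proofs in \cite{JPC}, the number of centers is fixed. A remark in \cite[Appendix III.B]{JPC} states without proof that the homogeneous result extends to $L\to\infty$ with $L=o(n)$. This extension is false in general. Appendix III gives a Poisson model with $L=\sqrt n$ in which the BFI estimator has an asymptotic bias of half a standard deviation. The threshold $\sqrt n$ is familiar from distributed inference; compare the condition $L=o(\sqrt n)$ in \cite{GuChen}.

\section*{Appendix I: Proof of the theorem}
We use the following form of Slutsky's lemma. For non-random matrices $C_n$ of a fixed size,
\begin{align}
V_n\leadsto\N(0,\Id)\quad\mbox{and}\quad C_nC_n^t\to\Sigma\qquad\mbox{imply}\qquad C_nV_n\leadsto\N(0,\Sigma).
\label{eq:slutsky}
\end{align}
Indeed, the $C_n$ are bounded. So every subsequence has a further subsequence along which $C_n$ tends to some $C$ with $CC^t=\Sigma$, and there the ordinary lemma applies.

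\subsection*{Appendix I.A: The Taylor formula}
By (A3), with probability tending to one $\wh\phi$ lies in the product of the balls in (A1), and then $\nabla\Omega(\wh\phi)=0$. For every $\phi$ in this convex set,
\begin{align}
\nabla\Omega(\phi)=A(\phi)(\wh\phi-\phi),\qquad\quad A(\phi)=-\int_0^1\nabla^2\Omega\big(\wh\phi+s(\phi-\wh\phi)\big)\,ds.
\label{eq:taylor}
\end{align}
The matrix $A(\phi)$ is block diagonal, and $A(\wh\phi)=\wh A$. Moreover,
\begin{align}
F^{-1/2}A(\wt\phi)F^{-1/2}=\Id+o_p(1)\qquad\mbox{whenever }\wt\phi=\phi_0+o_p(1).
\label{eq:lln}
\end{align}
This is the standard domination argument. Let $r_\delta(x,y)$ be the supremum of $\|\nabla^2\log p(y|x,\phi_\ell)-\nabla^2\log p(y|x,\phi_{0,\ell})\|$ over $\|\phi_\ell-\phi_{0,\ell}\|\le\delta$. With probability tending to one, $\wh\phi_\ell$ and $\wt\phi_\ell$ are within $\delta$ of $\phi_{0,\ell}$. The $\ell^{th}$ blocks of $A(\wt\phi)$ and $-\nabla^2\Omega(\phi_0)$ then differ by at most $\sum_ir_\delta(X_{\ell i},Y_{\ell i})$. By the law of large numbers, the former block divided by $n_\ell$ is therefore within $\E r_\delta+o_p(1)$ of $I_\ell$. By (A1) and dominated convergence, $\E r_\delta\to0$ as $\delta\to0$, which gives (\ref{eq:lln}).

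Put $Z=F^{1/2}(\wh\phi-\phi_0)$. At $\phi=\phi_0$, equations (\ref{eq:taylor}) and (\ref{eq:lln}) give $F^{-1/2}\nabla\Omega(\phi_0)=(\Id+o_p(1))Z$. Apart from a vanishing prior term, the left side consists of $L$ independent standardized sums of scores. So the central limit theorem yields
\begin{align}
Z\leadsto\N(0,\Id).
\label{eq:Z}
\end{align}
Because the centers are independent, (\ref{eq:Z}) and the case $\wt\phi=\wh\phi$ of (\ref{eq:lln}) are together equivalent to (\ref{eq:local}).

\subsection*{Appendix I.B: One equation for both estimators}
Set the gradients of (\ref{eq:surrogate}) and (\ref{eq:merged}) equal to zero, and use (\ref{eq:taylor}) for the latter. This gives the same equation for both estimators:
\begin{align}
P^tB\,(\wh\phi-P\wt\theta)=\Delta\wt\theta.
\label{eq:common}
\end{align}
For $\wt\theta=\wh\theta_\BFI$ it holds with $B=A(\wh\phi)$. For a consistent $\wt\theta=\wh\theta_\com$ it holds, with probability tending to one, with $B=A(P\wh\theta_\com)$. In both cases $W:=F^{-1/2}BF^{-1/2}=\Id+o_p(1)$, by (\ref{eq:lln}).

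Let $T=H^{1/2}(\wt\theta-\theta_0)$ and $U=F^{1/2}PH^{-1/2}$. Then $U^tU=\Id$ by the definition of $H$, and $F^{1/2}(\wh\phi-P\wt\theta)=Z-UT$. Multiplication of (\ref{eq:common}) by $H^{-1/2}$ gives
\begin{align}
\big(U^tWU+H^{-1/2}\Delta H^{-1/2}\big)\,T=U^tWZ-H^{-1/2}\Delta\theta_0.
\label{eq:standard}
\end{align}
Here $U$ has operator norm one and $Z=O_p(1)$. Also $H^{-1/2}\to0$, because $H\ge(\min_\ell n_\ell)\sum_\ell P_\ell^tI_\ell P_\ell$ and the last sum is positive definite. Hence the matrix on the left of (\ref{eq:standard}) is $\Id+o_p(1)$. For $B=\wh A$ this matrix is $H^{-1/2}\wh A_\BFI H^{-1/2}$, which proves the second statement in (i) and shows that (\ref{eq:BFI}) is well defined with probability tending to one. Solving (\ref{eq:standard}) gives
\begin{align*}
T=U^tZ+o_p(1).
\end{align*}
By (\ref{eq:slutsky}), $U^tZ\leadsto\N(0,\Id)$, which completes (i). The vector $U^tZ$ depends on neither $B$ nor $\Lambda$. It is thus the same for the BFI, MAP and maximum likelihood estimators, and (ii) follows by subtraction. \hfill$\Box$

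\section*{Appendix II: Explicit covariance matrices}

\subsection*{Appendix II.A: Common parameters and credible intervals}
Write $T=H^{1/2}(\wh\theta_\BFI-\theta_0)$. For a fixed matrix $R$, apply (\ref{eq:slutsky}) to $T$ with $C_n=\sqrt n\,RH^{-1/2}$:
\begin{align}
nRH^{-1}R^t\to\Sigma\qquad\mbox{implies}\qquad\sqrt n\,R(\wh\theta_\BFI-\theta_0)\leadsto\N(0,\Sigma).
\label{eq:R}
\end{align}
By (ii) the same holds for a consistent $\wh\theta_\com$. Since $H/n\to J$, the second statement in (i) gives (\ref{eq:J}). If all $P_\ell=\Id$, then $J=\sum_\ell w_\ell I_\ell$ is positive definite, and (\ref{eq:R}) with $R=\Id$ is (\ref{eq:homo}).

For general $P$, let $c$ be the $k^{th}$ column of $H^{-1/2}$, scaled to length one. By (i) and (\ref{eq:slutsky}),
\begin{align*}
\frac{\wh\theta_{\BFI,k}-\theta_{0,k}}{(\wh A_\BFI^{-1})_{kk}^{1/2}}=\frac{c^tT}{\big(c^tH^{1/2}\wh A_\BFI^{-1}H^{1/2}c\big)^{1/2}}\leadsto\N(0,1).
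\end{align*}
This gives the coverage of the credible intervals, whether or not the fractions $n_\ell/n$ converge.

\subsection*{Appendix II.B: Center-specific and cluster-specific parameters}
By (\ref{eq:R}) we only need the diagonal blocks of $H^{-1}$. For $v=(a,b_1,\ldots,b_L)$, completing the square gives
\begin{align*}
v^tHv=a^tGa+\sum_{\ell=1}^Ln_\ell\,(b_\ell+M_\ell a)^tI_{b,\ell}\,(b_\ell+M_\ell a),\qquad\quad G=\sum_{\ell=1}^Ln_\ell\Gamma_\ell.
\end{align*}
So if $v$ has the $\N(0,H^{-1})$ distribution, its density factorizes: $a$ and the vectors $b_\ell+M_\ell a$ are independent, with covariance matrices $G^{-1}$ and $(n_\ell I_{b,\ell})^{-1}$. The diagonal blocks of $H^{-1}$ are therefore
\begin{align}
G^{-1}\qquad\mbox{and}\qquad(n_\ell I_{b,\ell})^{-1}+M_\ell G^{-1}M_\ell^t.
\label{eq:blocks}
\end{align}
Every $\Gamma_\ell$ is positive definite, as a Schur complement in $I_\ell$, and the weights sum to one. Hence $\Gamma$ is positive definite and $nG^{-1}\to\Gamma^{-1}$. This proves (\ref{eq:a}) and (\ref{eq:b}).

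For clusters with positive weights, $v^tJv=\sum_k\bar w_k\,(a,b_k)^t\bar I_k\,(a,b_k)$. Thus $J$ is positive definite and $nH^{-1}\to J^{-1}$. The same completion of the square, applied to $J$, gives the statement in Subsection \ref{subsec:cluster}.

\subsection*{Appendix II.C: The WAV and single center estimators}
These estimators of a subvector $R\theta$ have the form $C\wh\phi$, with a non-random matrix $C$ such that $CP=R$. Their error is $CF^{-1/2}Z$. By (\ref{eq:slutsky}) their limit on the scale $\sqrt n$ is Gaussian, with mean zero and covariance matrix $\lim nCF^{-1}C^t$. By (\ref{eq:blocks}) for a single center, the diagonal blocks of $I_\ell^{-1}$ are $\Gamma_\ell^{-1}$ and $I_{b,\ell}^{-1}+M_\ell\Gamma_\ell^{-1}M_\ell^t$. This gives (\ref{eq:others}).

The comparison with BFI is the Gauss--Markov argument. Since $UU^t$ is an orthogonal projection,
\begin{align*}
RH^{-1}R^t=CF^{-1/2}\,UU^t\,F^{-1/2}C^t\le CF^{-1}C^t.
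\end{align*}
For $\theta_{b,\ell}$ the difference between the two limit covariance matrices is $M_\ell\{(w_\ell\Gamma_\ell)^{-1}-\Gamma^{-1}\}M_\ell^t$. The matrix in braces is zero if $w_\ell=1$ and positive definite if $0<w_\ell<1$, and $M_\ell=0$ exactly if $I_{ab,\ell}=0$.

\section*{Appendix III: A counterexample with a growing number of centers}
This appendix is not needed for the theorem. Take $L=m$ centers with $m$ observations each, so that $n=m^2$. The observations are Poisson with mean $e^\theta$, the true value is $\theta_0=0$, and all priors have inverse variance $\lambda>0$. Let $S_\ell$ be the sum of the observations in center $\ell$, and put $u_\ell=\exp(\wh\phi_\ell)$. Then
\begin{align*}
m(u_\ell-1)+\lambda\log u_\ell=S_\ell-m,\qquad\quad\wh A_\ell=mu_\ell+\lambda.
\end{align*}
The two terms on the left of the first equation have the same sign, so $|u_\ell-1|\le|S_\ell-m|/m$. Hence $\E|u_\ell-1|\le m^{-1/2}$, and $\wh A_\BFI/n=(m\sum_\ell u_\ell+\lambda)/m^2=1+o_p(1)$. The same equation shows that $\sqrt m\,(u_\ell-1)\leadsto\N(0,1)$, and that
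\begin{align*}
\wh A_\ell\wh\phi_\ell=(S_\ell-m)+Q_\ell,\qquad\quad Q_\ell=m(u_\ell\log u_\ell-u_\ell+1).
\end{align*}
A Taylor expansion at $u_\ell=1$ gives $Q_\ell\leadsto\frac12\chi^2_1$. Further, $0\le Q_\ell\le m(u_\ell-1)^2\le(S_\ell-m)^2/m$, so that $\E Q_\ell^2\le3+1/m$. By uniform integrability $\E Q_\ell\to\frac12$. The $Q_\ell$ are independent and identically distributed, so Chebyshev's inequality gives $m^{-1}\sum_\ell Q_\ell=\frac12+o_p(1)$. Since $\sum_\ell S_\ell$ is Poisson with mean $n$,
\begin{align*}
\sqrt n\,\wh\theta_\BFI=\frac{n}{\wh A_\BFI}\Big\{\frac{\sum_\ell S_\ell-n}{\sqrt n}+\frac1m\sum_{\ell=1}^mQ_\ell\Big\}\leadsto\N\big(\tfrac12,1\big).
\end{align*}
The merged data form a single sample of size $n$, so $\sqrt n\,\wh\theta_\com\leadsto\N(0,1)$. The two limits differ, although $L=\sqrt n=o(n)$.

\end{document}
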